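# Ellipses in Spectral Sets of Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for any two Hermitian matrices $X,Y$ there is a Hermitian matrix $W$ such that the ordered eigenvalues satisfy $\lambda(s^2X+stW+t^2Y)=s^2\lambda(X)+t^2\lambda(Y)$ for all real $s,t$. Thus the segment between two spectra lifts to a possibly degenerate ellipse with major axis $[X,Y]$. Likewise, any two distinct points of an adjoint orbit of a compact connected Lie group are antipodal on a round circle inside the orbit. We then determine the inner distance of every Hermitian spectral set up to a factor $3$. When the ordered spectra form a convex set, the inner distance is at most $\pi/2$ times the Frobenius distance, and this is sharp. For real symmetric $X,Y$, the matrix $W$ can be taken purely imaginary, but in general not real.

*Keywords:* Spectral set, Fan's inequality, prox-regular set, inner distance, adjoint orbit, isospectral flow

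*Mathematics Subject Classification:* Primary 15A18, 15A42; Secondary 49J52, 53C30

## 1. Introduction

Let $\mathbf H^n$ be the space of $n\times n$ Hermitian matrices, with the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm. Let $\mathbf S^n$ be the subspace of real matrices and $\mathbf U^n$ the unitary group. The vector $\lambda(X)\in\mathbb R^n$ lists the eigenvalues of $X\in\mathbf H^n$ from largest to smallest, and $[x]$ is the nonincreasing rearrangement of $x\in\mathbb R^n$.

A set $K\subset\mathbb R^n$ is *symmetric* if it is invariant under permutations of the coordinates. It defines the *spectral set*

$$\lambda^{-1}(K)=\{X\in\mathbf H^n:\lambda(X)\in K\},$$

whose set of ordered spectra is $[K]=\{[x]:x\in K\}$.

Much of the geometry of a spectral set can be read from $K$. If $K$ is convex, so is $\lambda^{-1}(K)$; see [5], [11]. Daniilidis, Lewis, Malick and Sendov obtained the following for nonconvex sets [4, Proposition 2.3 and Theorem 2.4].

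**Theorem 1.1 (Distance and prox-regularity).** *Let $K$ be symmetric and $C=\lambda^{-1}(K)\cap\mathbf S^n$. The distance from $X\in\mathbf S^n$ to $C$ equals the distance from $\lambda(X)$ to $K$. Moreover, $C$ is prox-regular at $X\in C$ exactly when $K$ is prox-regular at $\lambda(X)$.*

Behind this result is the quantity

$$\Delta(X,Y):=\|X-Y\|^2-\|\lambda(X)-\lambda(Y)\|^2=2\big(\lambda(X)^\top\lambda(Y)-\langle X,Y\rangle\big),$$

about which the following is classical (see [11]).

**Theorem 1.2 (Fan).** *For $X,Y\in\mathbf H^n$ we have $\Delta(X,Y)\ge0$. Equality holds exactly when some $U\in\mathbf U^n$ satisfies $U^*XU=\operatorname{Diag}\lambda(X)$ and $U^*YU=\operatorname{Diag}\lambda(Y)$.*

Theorem 1.1 describes how to reach a spectral set from outside: keep the eigenvectors and move the eigenvalues along a segment. To travel between two given points *inside* the set, the eigenvectors have to move too. This suggests a question. *How simple, and how short, can a path from $X$ to $Y$ be if its spectrum must follow the segment from $\lambda(X)$ to $\lambda(Y)$?* Taking norms shows that $\lambda$ is affine on the segment $[X,Y]$ only when $\Delta(X,Y)=0$. Our main result says that a conic always suffices.

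**Theorem 1.3 (Segments lift to ellipses).** *For all $X,Y\in\mathbf H^n$ there exists $W\in\mathbf H^n$ such that*

$$\lambda(s^2X+stW+t^2Y)=s^2\lambda(X)+t^2\lambda(Y)\qquad\text{for all }s,t\in\mathbb R.\tag{1}$$

*Every such $W$ satisfies*

$$\langle W,X\rangle=\langle W,Y\rangle=0\qquad\text{and}\qquad\|W\|^2=\Delta(X,Y).\tag{2}$$

*If $X,Y\in\mathbf S^n$, then $W$ can be chosen with purely imaginary entries.*

With $(s,t)=(\cos\alpha,\sin\alpha)$, the matrix in (1) is

$$Z(\alpha)=\frac{X+Y}2+\cos2\alpha\,\frac{X-Y}2+\sin2\alpha\,\frac W2 .\tag{3}$$

By (2), this is a possibly degenerate ellipse with major axis $[X,Y]$. Its minor axis has length $\sqrt{\Delta(X,Y)}$, and its foci are $\|\lambda(X)-\lambda(Y)\|$ apart. In particular, two distinct Hermitian matrices with the same spectrum are antipodal on a round circle of matrices with that spectrum.

The *inner distance* $\ell_C(a,b)$ in a subset $C$ of a Euclidean space is the infimum of the lengths of paths from $a$ to $b$ in $C$. The *distortion* $\kappa(C)\in[1,+\infty]$ is the supremum of $\ell_C(a,b)/\|a-b\|$ over $a\ne b$ (see [8]), with $\kappa(C)=1$ for a singleton. Uniform prox-regularity controls this ratio at small scales: if $C$ is closed and has reach at least $r$, the ratio is at most $\pi/2$ when $\|a-b\|<2r$ (see [2]). The reach of a unitary orbit, however, is no larger than its smallest nonzero eigenvalue gap. Theorem 1.3 gives estimates at all scales, independent of the gaps and of $n$.

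**Theorem 1.4 (Inner distance).** *Let $K\subset\mathbb R^n$ be nonempty and symmetric, and let $C=\lambda^{-1}(K)\subset\mathbf H^n$.*

*(i) For $X,Y\in C$, with $x=\lambda(X)$, $y=\lambda(Y)$ and $\Delta=\Delta(X,Y)$,*

$$\max\{\ell_{[K]}(x,y),\sqrt\Delta\}\le\ell_C(X,Y)\le\ell_{[K]}(x,y)+2\sqrt\Delta .$$

*Consequently $\kappa([K])\le\kappa(C)\le\sqrt{\kappa([K])^2+4}$.*

*(ii) If $[K]$ is convex, then $\kappa(C)\le\pi/2$.*

*(iii) If $[K]$ is convex and $K$ is compact and prox-regular, then either $C$ is convex or $\kappa(C)=\pi/2$. In particular, the unitary orbit of every nonscalar Hermitian matrix has distortion exactly $\pi/2$.*

Convexity of $[K]$ is much weaker than convexity of $K$. It holds for the matrices of a given inertia, for the positive semidefinite matrices of bounded rank, and for any set defined by linear constraints on the ordered eigenvalues.

The transfer of connectedness to spectral sets was studied by Gowda and Jeong [7], and (i) is a quantitative counterpart in $\mathbf H^n$. Inner and Frobenius distances are compared for determinantal varieties in [10] and for Stiefel manifolds in [12].

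The proof of Theorem 1.3 combines two ideas from mechanics. One is the Lax form of the heavy top equations, due to Ratiu and van Moerbeke [14], [15]. The other is the variational construction of motions tending to a maximum of the potential energy, as in Bolotin and Kozlov [3]. Our equations are also a gauge-fixed form of the Nahm–Schmid equations. Their spectral curves, local product structures and solutions on a half-line are studied by Bielawski, Romão and Röser [1], the closest earlier work known to us. What we need is a global existence statement with both $X$ and $Y$ prescribed. We know of no earlier statement of (1) or of the resulting circles in general orbits.

Section 2 treats cases in which $W$ is explicit. Section 3 develops the tools, and Theorems 1.3 and 1.4 are proved in Sections 4 and 5.

**Notation – Terminology.** We write $\mathrm i$ for the imaginary unit and $\|M\|^2=\operatorname{tr}(M^*M)$ for any complex matrix. For $A,B\in\mathbf H^n$ we put $\{A,B\}=\mathrm i(AB-BA)\in\mathbf H^n$. This bracket is antisymmetric and satisfies

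$$\langle\{A,B\},M\rangle=\langle A,\{B,M\}\rangle\qquad(M\in\mathbf H^n).\tag{4}$$

Of prox-regularity we use only one consequence [13, Theorem 1.3]: if a closed set is prox-regular at $a$, every point sufficiently close to $a$ has a unique nearest point in the set.

## 2. Examples of lifted segments

### 2.1. Matrices of order two

Let $X_0$ denote the traceless part of $X\in\mathbf H^2$. The eigenvalues of $X$ are $\frac12\operatorname{tr}X\pm\|X_0\|/\sqrt2$. Hence (1) says that $W$ is traceless and

$$\|s^2X_0+stW+t^2Y_0\|=s^2\|X_0\|+t^2\|Y_0\|.$$

Squaring, we find that $W$ must be orthogonal to $X_0$ and $Y_0$, with $\|W\|^2=2(\|X_0\|\|Y_0\|-\langle X_0,Y_0\rangle)$, and that these conditions suffice. They can be met because the traceless Hermitian matrices form a space of dimension three.

The real traceless matrices form only a plane. If $X,Y\in\mathbf S^2$ do not commute, then $X_0,Y_0$ span that plane and $W\neq0$, so no real $W$ satisfies (1). Complex entries are therefore needed even for real data.

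### 2.2. Matrices with the same spectrum

Suppose that $Y=SXS$, where $S\in\mathbf H^n$ and $S^2=I$. For $s^2+t^2=1$ the matrix $sI+\mathrm itS$ is unitary, and

$$(sI+\mathrm itS)X(sI+\mathrm itS)^*=s^2X+st\{S,X\}+t^2Y.$$

Thus $W=\{S,X\}$ satisfies (1). Such a reflection $S$ can exist only if $\operatorname{tr}(X^2Y)=\operatorname{tr}(XY^2)$, and this fails for the next pair.

**Example 2.1 (A cyclic permutation).** Take

$$X=\operatorname{Diag}(1,0,-1),\quad Y=\operatorname{Diag}(0,-1,1),\quad W=\frac{\mathrm i}{\sqrt3}\begin{pmatrix}0&1&2\\-1&0&2\\-2&-2&0\end{pmatrix}.$$

Put $p=s^2$, $q=t^2$ and $L=s^2X+stW+t^2Y$. Then $\operatorname{tr}L=0$, $\operatorname{tr}L^2=2(p+q)^2$, and

$$\det L=pq(p-q)-\tfrac13pq\,\big(4p-4q+(q-p)\big)=0.$$

Hence $\lambda(L)=(p+q)(1,0,-1)$, which is (1). □

## 3. Properties of an isospectral flow

In general we have no formula for $W$. We obtain it as a limit of initial velocities for a mechanical system.

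Throughout this section $X,Y\in\mathbf H^n$ are fixed and $G$ is a closed connected subgroup of $\mathbf U^n$. We write its Lie algebra as $\mathrm i\mathfrak h$, with $\mathfrak h\subset\mathbf H^n$, and set

$$\mathcal O=\{UXU^*:U\in G\},\qquad m=\max_{A\in\mathcal O}\langle A,Y\rangle .$$

We assume that

$$\{Y,A\}\in\mathfrak h\qquad\text{for all }A\in\mathcal O.\tag{5}$$

This is automatic in the main case $G=\mathbf U^n$. The system is

$$A'=\{B,A\},\qquad B'=\{Y,A\}.\tag{6}$$

Its conservation laws are known (see [14], [15], [1]), and we include their short proof.

**Lemma 3.1 (Conserved quantities).** *Let $A,B\colon[0,T]\to\mathbf H^n$ be a $C^1$ solution of (6). Then $\frac12\|B\|^2+\langle A,Y\rangle$ is constant. For each $r\in\mathbb R$, the matrices*

$$L(\tau)=A(\tau)+rB(\tau)+r^2Y,\qquad\tau\in[0,T],$$

*are conjugate under $\mathbf U^n$. They are conjugate under $G$ if $Y$ and all $B(\tau)$ lie in $\mathfrak h$.*

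**Proof.** By (4), the derivative of the first quantity is $\langle B,\{Y,A\}\rangle+\langle B,\{A,Y\}\rangle=0$. Next, with $P=B+rY$ we have

$$\{P,L\}=\{P,A+rP\}=\{B,A\}+r\{Y,A\}=L'.$$

Let $R$ solve $R'=\mathrm iPR$ with $R(0)=I$. It takes values in $\mathbf U^n$, and in $G$ when $P$ takes values in $\mathfrak h$. Since $(R^*LR)'=R^*(L'-\{P,L\})R=0$, the assertion follows. □

The next lemma provides arbitrarily long trajectories from $X$ that spend most of their time almost at rest, with $\langle A,Y\rangle$ almost maximal.

**Lemma 3.2 (Trajectories of bounded action).** *There is a constant $c$ such that, for every $T\ge1$, system (6) has a $C^1$ solution $(A,B)\colon[0,T]\to\mathcal O\times\mathfrak h$ with $A(0)=X$ and*

$$\int_0^T\Big(\tfrac12\|B\|^2+m-\langle A,Y\rangle\Big)\,d\tau\le c.\tag{7}$$

**Proof.** Consider the absolutely continuous paths $U\colon[0,T]\to G$ with $U'\in L^2$ and $U(0)=I$. On these paths we minimize

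$$J(U)=\int_0^T\Big(\tfrac12\|U'\|^2+m-\langle UXU^*,Y\rangle\Big)\,d\tau .$$

*Step 1: A bound independent of $T$.* Since $G$ is connected, a smooth path defined on $[0,1]$ joins $I$ to some $U_*\in G$ with $\langle U_*XU_*^*,Y\rangle=m$. Extend it by the constant $U_*$ on $[1,T]$, where the integrand then vanishes. Its action $c$ does not depend on $T$.

*Step 2: Existence of a minimizer.* As $m-\langle UXU^*,Y\rangle\ge0$, the derivatives of a minimizing sequence are bounded in $L^2$. A subsequence therefore converges uniformly, with weakly convergent derivatives, to an admissible path $U$. By weak lower semicontinuity of the $L^2$ norm, $U$ is a minimizer.

Put $A=UXU^*$ and $B=-\mathrm iU'U^*$. Almost everywhere we have $B\in\mathfrak h$, $\|B\|=\|U'\|$ and $A'=\{B,A\}$. Moreover, $J(U)\le c$ is exactly (7).

*Step 3: First variation.* Let $\Phi\colon(0,T)\to\mathfrak h$ be smooth with compact support. The paths $U_\varepsilon=e^{\mathrm i\varepsilon\Phi}U$ are admissible, and

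$$e^{-\mathrm i\varepsilon\Phi}U_\varepsilon'U^*=\mathrm i(B+\varepsilon\Phi')+O(\varepsilon^2),\qquad U_\varepsilon XU_\varepsilon^*=A+\varepsilon\{\Phi,A\}+O(\varepsilon^2),$$

with uniform error terms. The derivative of $J(U_\varepsilon)$ vanishes at $\varepsilon=0$, so (4) gives

$$\int_0^T\big(\langle B,\Phi'\rangle+\langle\{Y,A\},\Phi\rangle\big)\,d\tau=0 .$$

Both $B$ and, by (5), $\{Y,A\}$ take values in $\mathfrak h$. Hence $B'=\{Y,A\}$ in the sense of distributions. As $A$ is continuous, $B$ has a $C^1$ representative. The equation $A'=\{B,A\}$ then shows that $A$ is $C^1$. □

**Theorem 3.3 (Conjugate pencils).** *Under assumption (5), there exist $W\in\mathfrak h$ and $X_*\in\mathcal O$ with $\langle X_*,Y\rangle=m$ such that, for every $r\in\mathbb R$, the matrices*

$$X+rW+r^2Y\qquad\text{and}\qquad X_*+r^2Y$$

*are conjugate under $\mathbf U^n$. If $Y\in\mathfrak h$, they are conjugate under $G$.*

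**Proof.** Let $(A_k,B_k)$ be given by Lemma 3.2 for $T=k$. By (7) there is $\tau_k\in[0,k]$ with

$$\tfrac12\|B_k(\tau_k)\|^2+\big(m-\langle A_k(\tau_k),Y\rangle\big)\le c/k .$$

Both summands are nonnegative, so $B_k(\tau_k)\to0$ and $\langle A_k(\tau_k),Y\rangle\to m$. Lemma 3.1 gives

$$\tfrac12\|B_k(0)\|^2=\tfrac12\|B_k(\tau_k)\|^2+\langle A_k(\tau_k),Y\rangle-\langle X,Y\rangle,$$

so the sequence $B_k(0)$ is bounded. Passing to a subsequence, we may assume that $B_k(0)\to W\in\mathfrak h$ and $A_k(\tau_k)\to X_*\in\mathcal O$. Then $\langle X_*,Y\rangle=m$.

Now fix $r\in\mathbb R$. Lemma 3.1 provides $R_k\in\mathbf U^n$, belonging to $G$ if $Y\in\mathfrak h$, such that

$$R_k\big(X+rB_k(0)+r^2Y\big)R_k^*=A_k(\tau_k)+rB_k(\tau_k)+r^2Y .$$

By compactness $(R_k)$ has a cluster point, and this gives the required conjugation. □

## 4. Lifting segments of spectra

The main result follows by combining Theorem 3.3 with the equality case of Fan's inequality.

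**Proof of Theorem 1.3.** Put $x=\lambda(X)$ and $y=\lambda(Y)$, and apply Theorem 3.3 with $G=\mathbf U^n$. By Theorem 1.2 we have $m=x^\top y$. Hence $\Delta(X_*,Y)=0$, and in some orthonormal basis $X_*=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$. Therefore

$$\lambda(X+rW+r^2Y)=\lambda(X_*+r^2Y)=x+r^2y\qquad(r\in\mathbb R).$$

Taking $r=t/s$ and multiplying by $s^2$ proves (1) for $s\ne0$. The case $s=0$ is trivial.

Any $W$ satisfying (1) also satisfies

$$\|s^2X+stW+t^2Y\|^2=\|s^2x+t^2y\|^2 .$$

Comparing the coefficients of $s^3t$, $st^3$ and $s^2t^2$ gives (2).

Finally, if $X,Y\in\mathbf S^n$, take for $G$ the real rotation group. Then $\mathfrak h$ consists of the purely imaginary Hermitian matrices. Condition (5) holds because the commutator of two real symmetric matrices is real and skew-symmetric. Each of $X,Y$ has an ordered real eigenbasis of positive orientation, so again $m=x^\top y$. The same argument now yields $W\in\mathfrak h$. □

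**Corollary 4.1 (Circles in adjoint orbits).** *Let $G$ be a compact connected Lie group whose Lie algebra carries an invariant inner product. Any two distinct points of an adjoint orbit are antipodal on a round circle contained in that orbit.*

**Proof.** Realize $G$ as a closed subgroup of some $\mathbf U^n$ and identify its Lie algebra with $\mathfrak h$. Let $X,Y\in\mathfrak h$ be the two points. Condition (5) holds since $\mathfrak h$ is closed under the bracket.

As $Y\in\mathcal O$ and $\mathcal O$ lies on a sphere centered at the origin, the maximizer $X_*$ in Theorem 3.3 is $Y$. Thus $(X+rW+r^2Y)/(1+r^2)\in\mathcal O$ for all $r$, and the curve (3) lies in $\mathcal O$.

For the given invariant norm $|\cdot|$ it follows that $|s^2X+stW+t^2Y|^2=(s^2+t^2)^2|Y|^2$. Comparing coefficients shows that $W$ is orthogonal to $X-Y$ and that $|W|=|X-Y|$. So (3) is a circle with diameter $[X,Y]$. □

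The ellipses are also controlled in the Schatten norms $\|\cdot\|_p$. We use Matsaev's theorem in the following form (see [6, Chapter III]): for $1<p<\infty$, taking the strictly upper triangular part of a matrix increases $\|\cdot\|_p$ by at most a factor $\gamma_p$ that is independent of $n$.

**Proposition 4.2 (Schatten norms).** *Let $1<p<\infty$. If $W\in\mathbf H^n$ satisfies (1), then $\|W\|_p\le2\gamma_p\|X-Y\|_p$. The arc (3) with $0\le\alpha\le\pi/2$ has $\|\cdot\|_p$-length at most $(1+2\gamma_p)\|X-Y\|_p$.*

**Proof.** With $x=\lambda(X)$ and $y=\lambda(Y)$, the polynomial identity

$$\det(\mu I-X-rW-r^2Y)=\prod_j(\mu-x_j-r^2y_j)$$

holds for real $r$, hence also for $r=\mathrm i$. So in some orthonormal basis $X-Y+\mathrm iW=\operatorname{Diag}(x-y)+N$, with $N$ strictly upper triangular. Separating Hermitian and skew-Hermitian parts gives

$$X-Y=\operatorname{Diag}(x-y)+\tfrac12(N+N^*),\qquad W=\tfrac1{2\mathrm i}(N-N^*).\tag{8}$$

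Thus $\|W\|_p\le\|N\|_p\le2\gamma_p\|X-Y\|_p$. Since

$$Z'(\alpha)=\sin2\alpha\,(Y-X)+\cos2\alpha\,W,\tag{9}$$

the length is at most $\|X-Y\|_p+\|W\|_p$. □

**Remark 4.3 (Lidskii's theorem).** In (8), the vector $\lambda(X)-\lambda(Y)$ is the diagonal of $X-Y$ in an orthonormal basis. It is therefore majorized by $\lambda(X-Y)$, which is Lidskii's theorem. □

## 5. Inner distance in spectral sets

The sharpness of the constant $\pi/2$ rests on two lemmas.

**Lemma 5.1 (Sets with a spectral gap).** *Let $K$ be nonempty, compact and symmetric. Suppose that, for some $k$, every $x\in[K]$ satisfies $x_k>x_{k+1}$. Then $\kappa(\lambda^{-1}(K))\ge\pi/2$.*

**Proof.** Let $x\in[K]$ minimize $x_k-x_{k+1}$, and call the minimum $g>0$. Let $X=\operatorname{Diag}x$, and obtain $Y$ by exchanging the diagonal entries $k$ and $k+1$. Then $\|X-Y\|=\sqrt2\,g$.

Let $M(\tau)$ be a Lipschitz path from $X$ to $Y$ in $\lambda^{-1}(K)$. Because of the gap, the spectral projection $P$ for its $k$ largest eigenvalues depends smoothly on $M$. Fix a point of differentiability and work in an ordered eigenbasis of $M$. Differentiating $P^2=P$ shows that the two diagonal blocks of $P'$ vanish. Differentiating $PM=MP$ gives

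$$M'_{jl}=\big(\lambda_j(M)-\lambda_l(M)\big)P'_{jl}\qquad(j\le k<l).$$

Hence $\|M'\|\ge g\|P'\|$.

Let $e$ be the $k$th vector of the standard basis and put $\varphi=e^*Pe$. This function goes from $1$ to $0$, and

$$|\varphi'|=2\,|\operatorname{Re}\,e^*PP'(I-P)e|\le\sqrt{2\varphi(1-\varphi)}\,\|P'\| .$$

The length of the path is therefore at least

$$\frac g{\sqrt2}\int_0^1\frac{d\varphi}{\sqrt{\varphi(1-\varphi)}}=\frac\pi2\,\|X-Y\|.\qquad\square$$

**Lemma 5.2 (Sets without a spectral gap).** *Let $K$ be compact, symmetric and prox-regular, with $[K]$ convex. If $Q_k=\{x\in[K]:x_k=x_{k+1}\}$ is nonempty for every $k<n$, then $K$ is convex.*

**Proof.** We first establish an averaging property.

*Claim.* If $x\in[K]$ and $p$ is obtained by replacing both $x_k$ and $x_{k+1}$ by their mean, then $p\in[K]$.

*Proof of the Claim.* Let $a$ be the point of the compact convex set $Q_k$ nearest to $p$. For small $\varepsilon>0$, the point $q=a+\varepsilon(p-a)$ has a unique nearest point $b$ in $K$. The vector $q$ is nonincreasing and $q_k=q_{k+1}$. So neither ordering $b$ nor exchanging $b_k$ and $b_{k+1}$ increases its distance to $q$. By uniqueness $b\in Q_k$, and hence $b=a$.

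Thus $a$ is also the point of the convex set $[K]$ nearest to $q$. Since $x-p$ is orthogonal to $p-a$, we get

$$\|p-a\|^2=(p-a)^\top(x-a)\le0 .$$

So $p=a$, which proves the claim.

Now let $w=\sum_j\theta_jw^j$ be a convex combination of points of $K$, and put $z=[w]$. Then $z$ is majorized by $\sum_j\theta_j[w^j]\in[K]$. Among the points of $[K]$ that majorize $z$, choose $x$ of least norm, and set $m_k=\sum_{j\le k}(x_j-z_j)\ge0$.

Suppose that $m_k>0$ and $x_k>x_{k+1}$ for some $k$. A small move from $x$ towards the point $p$ of the claim stays in $[K]$, preserves the majorization and decreases the norm. This is impossible. Summation by parts therefore gives

$$x^\top(x-z)=\sum_{k<n}m_k(x_k-x_{k+1})=0,\qquad z^\top(x-z)=\sum_{k<n}m_k(z_k-z_{k+1})\ge0 .$$

Subtracting yields $\|x-z\|^2\le0$. Hence $z\in[K]$ and $w\in K$. □

**Proof of Theorem 1.4.** Fix $X,Y\in C$, let $W$ be given by Theorem 1.3, and let $Z$ be the curve (3). It joins $Z(0)=X$ to $Z(\pi/2)=Y$, and

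$$\lambda(Z(\alpha))=z(\alpha):=\cos^2\!\alpha\;x+\sin^2\!\alpha\;y .$$

By (2) and (9),

$$\|Z'(\alpha)\|^2=\sin^22\alpha\,\|X-Y\|^2+\cos^22\alpha\,\Delta=\|z'(\alpha)\|^2+\Delta .\tag{10}$$

**(i).** By Theorem 1.2, $\lambda$ is $1$-Lipschitz, so it maps a path in $C$ to a path in $[K]$ that is no longer. Also $\sqrt\Delta\le\|X-Y\|$. These two facts give the lower bound.

For the upper bound we use Rellich's theorem [9, Chapter II, §6]: a real analytic one-parameter family of Hermitian matrices has a real analytic orthonormal eigenbasis. The analytic eigenvalue branches of $Z$ are the functions $z_j$, up to a fixed permutation. We may thus write $Z=U(\operatorname{Diag}z)U^*$ with $U(\alpha)\in\mathbf U^n$ analytic.

Put $\Omega=U^*U'$. The matrix $U^*Z'U$ has diagonal $z'$ and off-diagonal entries $(z_l-z_j)\Omega_{jl}$. So (10) becomes

$$\sum_{j,l}(z_j-z_l)^2|\Omega_{jl}|^2=\Delta .$$

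Since $x$ and $y$ are both nonincreasing,

$$|z_j-z_l|=\cos^2\!\alpha\,|x_j-x_l|+\sin^2\!\alpha\,|y_j-y_l| .$$

It follows that the path $U(\alpha)(\operatorname{Diag}x)U(\alpha)^*$, $0\le\alpha\le\pi/4$, has speed at most $\sqrt\Delta/\cos^2\alpha$. It starts at $X$, stays in $C$, and has length at most $\sqrt\Delta$. In the same way, the path $U(\alpha)(\operatorname{Diag}y)U(\alpha)^*$, $\pi/4\le\alpha\le\pi/2$, stays in $C$, ends at $Y$, and has length at most $\sqrt\Delta$.

If $\gamma$ is any path from $x$ to $y$ in $[K]$, these two arcs are joined in $C$ by $U(\pi/4)(\operatorname{Diag}\gamma)U(\pi/4)^*$, which has the same length as $\gamma$. This proves the upper bound.

Taking $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$ shows that $\kappa([K])\le\kappa(C)$. When $\kappa([K])$ is finite, the Cauchy–Schwarz inequality gives

$$\ell_C(X,Y)\le\kappa([K])\|x-y\|+2\sqrt\Delta\le\sqrt{\kappa([K])^2+4}\;\|X-Y\| .$$

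**(ii).** If $[K]$ is convex, the curve $Z$ itself lies in $C$. By (10) its speed is at most $\|X-Y\|$, so $\ell_C(X,Y)\le\frac\pi2\|X-Y\|$.

**(iii).** If every $Q_k$ is nonempty, then $K$ is convex by Lemma 5.2, and so is $C$ (see [5], [11]). Otherwise Lemma 5.1 and (ii) give $\kappa(C)=\pi/2$. For the orbit of a nonscalar matrix, $[K]$ is a single nonconstant vector, so the second case applies. □

**Remark 5.3 (Real spectral sets).** Let $X,Y\in\mathbf S^n$ and write $W=\mathrm iN$ with $N$ real and skew-symmetric. The real symmetric matrix

$$\begin{pmatrix}s^2X+t^2Y&-stN\\ stN&s^2X+t^2Y\end{pmatrix}$$

has the eigenvalues in (1), each repeated twice. So $X\oplus X$ and $Y\oplus Y$ are joined by such an ellipse inside $\mathbf S^{2n}$. By Section 2.1 the ellipse cannot in general be kept inside $\mathbf S^n$, and Theorem 1.4 is proved only for paths in $\mathbf H^n$. We do not know whether the sharp bound $\pi/2$ also holds for $\lambda^{-1}(K)\cap\mathbf S^n$ when $[K]$ is convex. □
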